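# Optimal associated kernels for density estimation on products of bounded time scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a density on a known product of $d$ arbitrary bounded time scales, with respect to the delta measure. The risk is the maximal mean integrated squared error over a ball of twice differentiable densities. We construct a product of unimodal kernels with their modes at the target and a common dispersion depending on the target. Up to constants depending only on $d$ and a term of order $1/n$, it is the best of all non-random nonnegative kernels, correlated or not, and it is within a factor $(\log n)^{\min(d,2)}$ of the minimax risk. This factor is sharp when the support may vary with $n$. If the time scales have regular dimensions $D_k$, not all zero, the estimator attains the minimax rate. This rate is $n^{\gamma-1}(\log n)^\tau$, where $\sum_k(D_k-\gamma)_+=4\gamma$ and $\tau$ counts the $D_k$ equal to $\gamma$. Normalized kernels that treat each coordinate separately then lose a power of $n$ exactly when at least two $D_k$ are positive and at least one is fractional.

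**Key words:** Associated kernel; boundary effect; minimax risk; mixed data; time scale.

**AMS 2010 Mathematics Subject Classification:** Primary 62G07; Secondary 62C20, 26E70.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are independent, with an unknown density $f$ with respect to a known measure $\mu$ on $\mathbb T\subset\mathbb R^d$. An associated kernel estimator has the form
$$\widehat f_n(x)=\frac1n\sum_{i=1}^nK_{x,h}(X_i),\qquad x\in\mathbb T,\tag{1}$$
where $K_{x,h}$ is a probability density on $\mathbb T$ that concentrates at $x$ as $h\to0$. See Chen (1999, 2000) for intervals and Kokonendji and Senga Kiessé (2011) for discrete sets. Seeking one method for every support, Libengué Dobélé-Kpoka and Kokonendji (2017) built kernels with mode $x$ and dispersion $h$. They closed by asking for a theory on univariate and multivariate time scales, with or without correlation between the coordinates.

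A time scale is any closed subset of $\mathbb R$ (Hilger, 1990). It may mix intervals, isolated points, convergent sequences and Cantor sets. It can have infinitely many boundaries, so they cannot be corrected one at a time.

Mixed associated kernels appear in Libengué Dobélé-Kpoka (2013), and product and correlated ones in Kokonendji and Somé (2018). Lyu *et al.* (2026) treat a half-line with an atom. Minimax results for the beta, Dirichlet and gamma kernels are due to Bertin and Klutchnikoff (2011), Bertin *et al.* (2023) and Ouimet (2026). Bertin and Klutchnikoff (2026) obtain pointwise rates for local polynomials on irregular domains with Lebesgue measure. For products of intervals and lattices, see Li and Racine (2003), Efromovich (2011) and Norets and Pelenis (2022). The last paper is the closest in spirit to our Section 4, since its rates also depend on which discrete coordinates are smoothed. We know of no earlier result that identifies the best associated kernel on a general time scale.

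We solve this problem for known bounded time scales and the second-order class (6) below.

1. On every product of such time scales, one explicit product kernel is optimal among all non-random nonnegative kernels, up to constants and a term of order $1/n$ (Theorem 1). In this sense, correlation inside the kernel is never needed.
2. In the same sense, it is within a factor $(\log n)^{\min(d,2)}$ of the best of all estimators. The power of the logarithm stops growing at $d=2$, and it cannot be lowered uniformly in the support (Theorem 2).
3. For time scales with regular dimensions, not all zero, there is no loss, and we find the minimax rate (Theorem 3).
4. In the same setting, we find the best rate for products in which each normalized factor depends only on its own coordinate of the target. It can be slower by a power of $n$ (Theorem 4). Thus the coordinates must be coupled, and coupling through the dispersion suffices.

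Section 2 constructs the kernel. Section 3 proves the results valid on all bounded time scales. Section 4 computes the rates, and Section 5 concludes.

## 2. Associated kernels on a time scale

In this section $d=1$. Throughout the paper, $I(x,\rho)$ is the closed interval, or cube, with centre $x$ and half-side $\rho$.

### 2.1. Definitions and construction

Consider a bounded time scale with at least two points, rescaled to have minimum $0$ and maximum $1$. Let $\mathbb T$ be this set with the point $1$ removed. For $u\in[0,1)$ put $\lfloor u\rfloor=\max\{t\in\mathbb T:t\le u\}$.

The *delta measure* $\mu$ (Guseinov, 2003) is the image of Lebesgue measure on $[0,1)$ under $\lfloor\cdot\rfloor$. It is Lebesgue measure on $\mathbb T$ plus, for each gap $(a,b)$ of the time scale, an atom of mass $b-a$ at $a$. On a lattice it is the normalized counting measure. For $x\in\mathbb T$ and $\rho>0$, the definition gives
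$$\mu([x-\rho,x))\le\rho,\qquad \min(\rho,1-x)\le\mu([x,x+\rho])\le\rho+\mu\{\lfloor x+\rho\rfloor\},\tag{2}$$
where the last term is omitted if $x+\rho\ge1$. It also gives
$$\mu(I(x,\rho))\le2\mu\{x\}\quad\text{if }\rho<\mu\{x\}.\tag{3}$$

For $h>0$, define
$$r(x,h)=\max_{y\in\mathbb T,\ y\le x}\min\Big\{x-y,\ \frac{h^2}{x-y},\ 1-x\Big\},$$
$$w(x,h)=\mu(I(x,h^2)),\qquad m(x,h)=\max\{r(x,h),w(x,h)\}.$$
The minimum is $0$ when $y=x$. These functions are nondecreasing in $h$, with $r$ continuous and $w$ right-continuous. Moreover $r\le h$ and $0<m\le1$, and $m=1$ for $h\ge1$. The number $r$ measures how far a kernel can spread to the right of $x$ while a small weight on the left keeps its mean at $x$.

**Principle (mode-dispersion on a time scale).** If $w\ge r$, let $K_{x,h}=\mathbb 1_{I(x,h^2)}/w$. Otherwise, let $y$ be the largest maximizer in the definition of $r$, and put
$$\ell=x-y,\qquad \theta=\frac{\int_x^{x+r}(\lfloor u\rfloor-x)\,du}{\int_y^x(x-\lfloor u\rfloor)\,du}.$$
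Let $U$ have Lebesgue density proportional to $\theta\mathbb 1_{[y,x)}+\mathbb 1_{[x,x+r)}$, and let $K_{x,h}$ be the $\mu$-density of $\lfloor U\rfloor$. Explicitly, with $1/0=\infty$,
$$K_{x,h}(t)=\frac1{r+\theta\ell}\Big[\theta\,\mathbb 1_{[y,x)}(t)+\min\Big\{1,\frac{x+r-t}{\mu\{t\}}\Big\}\mathbb 1_{[x,x+r)}(t)\Big].$$

**Proposition 1.** *For $x\in\mathbb T$ and $0<h\le1$, the density $K_{x,h}$ is unimodal on $\mathbb T$ with a mode at $x$. If $\mathcal Z$ has this density, then*
$$|\mathbb E\mathcal Z-x|\le h^2,\qquad \mathbb E(\mathcal Z-x)^2\le2h^2,\qquad \int K_{x,h}^2\,d\mu\le\frac1{m(x,h)}.\tag{4}$$

**Proof.** The case $w\ge r$ is immediate. Otherwise, the numerator of $\theta$ is at most $r^2/2$ and its denominator is at least $\ell^2/2$. Hence $\theta\le r^2/\ell^2\le1$.

The minimum in the formula for $K_{x,h}$ can be less than $1$ only at the last point of $\mathbb T\cap[x,x+r)$. It equals $1$ at $x$, because $\mu\{x\}\le w<r$. This proves unimodality and $K_{x,h}\le1/r=1/m$, which gives the last bound. The choice of $\theta$ gives $\mathbb E\mathcal Z=x$. Finally,
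$$\mathbb E(\mathcal Z-x)^2\le r^2+\theta\ell^3/r\le r^2+r\ell\le2h^2.\qquad■$$

### 2.2. Examples

On $[0,1)$ with $h<1/2$, the kernel is uniform on $[x-h,x+h)$ in the interior, and uniform on $[0,2x)$ when $2h^2<x<h$. On a lattice with step larger than $h$, it is the Dirac kernel. Suppose now that $x$ ends a gap of length $G>h$ and begins an interval of length at least $h$. Then the kernel spreads over $[x,x+h^2/G)$ and puts a small balancing weight on the atom across the gap.

### 2.3. Edges and concentration

An *edge* $e$ is a gap or one of the two ends $0$ and $1$. It has a position $b_e$, a weight $G_e$ and a set $S_e$ with $\mu(S_e)=G_e$:

- for a gap $(a,b)$, take $b_e=b$, $G_e=b-a$ and $S_e=\{a\}$;
- for an end, take $b_e$ equal to that end, $G_e=1$ and $S_e=\mathbb T$.

Note that $\sum_e\mathbb 1_{S_e}\le3$.

**Lemma 1.** *If $0<v<h/2$ and $r(x,h)\le v$, then some edge satisfies $|x-b_e|\le v$ and $G_e\ge\min\{1,h^2/(2v)\}$.*

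**Proof.** If $x\le v$ or $1-x\le v$, take an end. Otherwise, the definition of $r$ shows that $\mathbb T$ does not meet $(x-h^2/v,\,x-v)$. Since $0\in\mathbb T$ and $0<x-v$, this interval lies in a gap. The gap ends in $[x-v,x]$ and has length at least $h^2/v-v\ge h^2/(2v)$. ■

Put $s(x,h)=\max\{r(x,h),h^2\}$. The next lemma shows that no nonnegative kernel with small bias can spread much further than ours.

**Lemma 2.** *Let $\nu$ be a measure on $\mathbb T$ of mass at most $2$, with $|\int(t-x)\,d\nu|\le h^2$ and $\int(t-x)^2d\nu\le h^2$. Then $\int|t-x|\,d\nu\le7s(x,h)$.*

**Proof.** If $r=1-x$, then $\int(t-x)_+d\nu\le2r$. Otherwise, every $t<x$ in $\mathbb T$ satisfies $x-t\le r$ or $x-t\le r(x-t)^2/h^2$, so that $\int(x-t)_+d\nu\le3r$. In both cases one of the two one-sided moments is at most $3s$, and they differ by at most $h^2\le s$. ■

## 3. Associated kernel density estimators

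From now on, $\mathbb T=\mathbb T_1\times\dots\times\mathbb T_d$ and $\mu=\mu_1\otimes\dots\otimes\mu_d$, with each factor as in Section 2. An index $k$ refers to $\mathbb T_k$. In this section $n\ge2$, and $c,C$ are positive constants depending only on $d$.

### 3.1. Properties

All coordinates receive the same dispersion
$$h_n(x)=\min\Big\{h>0:\ nh^4\prod_{k=1}^dm_k(x_k,h)\ge1\Big\}\in[n^{-1/4},1].\tag{5}$$
Our estimator $\widehat f_n$ is (1) with the kernel $\prod_kK^{(k)}_{x_k,h_n(x)}(t_k)$. Put
$$H_n=\int h_n^4\,d\mu.$$

Let $\mathcal F$ be the class of $\mu$-densities $f$ such that, for each $x\in\mathbb T$, some $g_x\in[-1,1]^d$ satisfies
$$|f(t)-f(x)-\langle g_x,t-x\rangle|\le|t-x|^2,\qquad t\in\mathbb T.\tag{6}$$
It contains every density that is the restriction of a $\mathscr C^2$ function on $[0,1]^d$ with first partial derivatives bounded by $1$ and Hessian norm bounded by $2$. Our lower bounds use only such densities. Since $f\le1$ somewhere, every $f\in\mathcal F$ is bounded by $1+2d$.

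The risk of an estimator is
$$R(\widetilde f)=\sup_{f\in\mathcal F}\mathbb E_f\int(\widetilde f-f)^2\,d\mu.$$
Let $\mathcal R_n$ be its infimum over all estimators. Let $\mathcal R_n^+$ be its infimum over estimators $n^{-1}\sum_iL(x,X_i)$ with $L\ge0$ measurable and non-random. The function $L$ may depend on $n$ and $\mathbb T$, and need not be normalized, unimodal or a product.

**Proposition 2.** *We have $\mathcal R_n\le\mathcal R_n^+\le R(\widehat f_n)\le CH_n$.*

**Proof.** By (4) and (6), the bias at $x$ is at most $3d\,h_n(x)^2$ in absolute value. By (4) and (5), the variance is at most $(1+2d)h_n(x)^4$. ■

### 3.2. Choices of associated kernel and bandwidth

Fix $\lambda=28d$ and put
$$\overline m(x,h)=\mu\big(I(x,\lambda s(x,h))\big)$$
on each factor. Define $\overline h_n(x)\in[n^{-1/4},1]$ as the infimum of the set in (5) with $\overline m_k$ in place of $m_k$, and put $\overline H_n=\int\overline h_n^4d\mu$.

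The mass $\overline m$ can be much larger than $m$ when a heavy atom lies just to the right of $x$. The following lemma shows that this does not matter after integration.

**Lemma 3.** *We have $H_n\le C\overline H_n$.*

**Proof.** We replace $m_k$ by $\overline m_k$ one coordinate at a time. By Fubini's theorem, it suffices to prove the following univariate statement. Let $\phi>0$ with $\phi(h)/h^4$ nondecreasing, and put
$$\xi(x)=\inf\{h:\phi(h)m(x,h)\ge1\},\qquad\overline\xi(x)=\inf\{h:\phi(h)\overline m(x,h)\ge1\}.$$
Then $\int\xi^4d\mu\le C\int\overline\xi{}^4d\mu$.

Monotonicity shows that, for $\kappa\ge1$,
$$\phi(h)\overline m(z,h)<\kappa\quad\Longrightarrow\quad\overline\xi(z)^4\ge h^4/\kappa.\tag{7}$$
Given $x$, put $h=h(x)=\xi(x)/(2\sqrt\lambda)$, $r=r(x,h)$ and $M=m(x,\sqrt\lambda h)$. Then $\phi(h)M<1$ and $r\le M$.

If $\overline m(x,h)\le3\lambda^2M$, then (7) gives $\xi(x)\le C\overline\xi(x)$.

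Call the remaining points exceptional. At such a point $r>h^2$, since otherwise $\overline m(x,h)=w(x,\sqrt\lambda h)\le M$. By (2), the point $a=\lfloor x+\lambda r\rfloor$ then exists and has mass $G>2\lambda^2M\ge2\lambda^2r$. Also $a>x$, because $\mu\{x\}\le M$. We claim that
$$r/(2\lambda)\le r(a,h)\le2\lambda r.\tag{8}$$
The upper bound holds because moving the target from $x$ to $a$ increases $r$ by at most $a-x\le\lambda r$. For the lower bound, use the maximizer $y$ for $x$. It satisfies $r\le a-y\le2\lambda(x-y)$, and we have $1-a\ge G\ge r$.

It follows that $\lambda s(a,h)\le2\lambda^2r<G$, so $\overline m(a,h)\le2G$ by (3). Since $\phi(h)r<1$, (7) gives $\overline\xi(a)^4\ge h^4r/(2G)$. Using (8), we obtain
$$h^4r(a,h)\le4\lambda G\,\overline\xi(a)^4,\qquad a-x\le2\lambda^2r(a,h).$$

Let $h^*$ be the supremum of $h(x)$ over the exceptional points attached to a given atom $a$. By continuity, the first inequality also holds at $h^*$. By the second inequality and (2), these points have total measure at most $2\lambda^2r(a,h^*)$. The integral of $h(x)^4$ over them is therefore at most $8\lambda^3\mu\{a\}\overline\xi(a)^4$. Summing over the atoms completes the proof. ■

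**Theorem 1.** *On every product of bounded time scales,*
$$cH_n-C/n\le\mathcal R_n^+\le R(\widehat f_n)\le CH_n.$$

**Proof.** Only the first inequality remains. Take $L\ge0$ whose estimator has finite risk $R$, and put
$$A_0=\int L(x,t)\,d\mu(t)-1,$$
$$A_k=\int(t_k-x_k)L(x,t)\,d\mu(t),\qquad B_k=\int(t_k-x_k)^2L(x,t)\,d\mu(t).$$
The class $\mathcal F$ contains the functions
$$1,\qquad f_k=1+t_k-\int t_k\,d\mu,\qquad f_k^*=1+\frac12\Big(t_k^2-\int t_k^2\,d\mu\Big).$$
Their biases at $x$ are respectively
$$A_0,\qquad f_k(x)A_0+A_k,\qquad f_k^*(x)A_0+x_kA_k+B_k/2.$$
Under $f=1$, the variance is $\{\|L(x,\cdot)\|_2^2-(1+A_0)^2\}/n$. Hence the function
$$E(x)=|A_0|+\sum_k(|A_k|+B_k)+n^{-1/2}\|L(x,\cdot)\|_2$$
satisfies $\int E^2d\mu\le C(R+1/n)$.

Suppose that $E(x)\le h^2/4$ for some $h<\overline h_n(x)$. The measure $L(x,t)\,d\mu(t)$ has mass between $3/4$ and $5/4$, and Lemma 2 applies to its marginals. By Markov's inequality, it gives mass at least $3/4-7d/\lambda=1/2$ to the box $\prod_kI(x_k,\lambda s_k(x_k,h))$. The Cauchy–Schwarz inequality now gives
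$$\|L(x,\cdot)\|_2^2\ge\frac1{4\prod_k\overline m_k(x_k,h)}>\frac{nh^4}4.$$
Thus $E(x)>h^2/2$, a contradiction. So $E\ge\overline h_n^2/4$, and Lemma 3 concludes the proof. ■

### 3.3. Comparison with all estimators

Define
$$\rho_n(x)=\inf\{\rho>0:\ n\rho^4\mu(I(x,\rho))\ge1\}\in[n^{-1/4},1].$$
Such local radii are familiar in regression with an irregular design; see Gaïffas (2005) and Schmidt-Hieber and Zamolodtchikov (2024). The next lemma is an application of Assouad's method (Tsybakov, 2009).

Fix a smooth function $\psi:\mathbb R^d\to[0,1]$, equal to $1$ on $I(0,1/4)$ and supported in the interior of $I(0,1/2)$. A *bump* with centre $z$ and size $\rho\le1$ is $c_0\rho^2\psi((\cdot-z)/\rho)$. We take $c_0=c_0(d)\le1/8$ small enough that, for bumps $\varphi_j$ with disjoint supports,
$$f_\omega=1+\sum_j\omega_j\Big(\varphi_j-\int\varphi_j\,d\mu\Big)\in\mathcal F\quad\text{and}\quad f_\omega\ge\frac12\qquad\text{whenever all }|\omega_j|\le1.\tag{9}$$

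**Lemma 4.** *We have $\mathcal R_n\ge c\int\rho_n^4\,d\mu-C/n$.*

**Proof.** The function $\rho_n$ is 1-Lipschitz for the maximum norm. Choose a maximal family $z_j\in\mathbb T$ with $|z_i-z_j|_\infty>\max(\rho_i,\rho_j)/8$, where $\rho_j=\rho_n(z_j)$. Each $x\in\mathbb T$ lies within $\rho_j/7$ of some $z_j$. The bumps $\varphi_j$ with centres $z_j$ and sizes $\rho_j$ therefore satisfy
$$\sum_j\|\varphi_j\|_2^2\ge c\int\rho_n^4\,d\mu,\qquad\|\varphi_j\|_2^2\le16c_0^2/n.$$

If two cubes $I(z_j,\rho_j/2)$ meet, their sizes are within a factor $3$. By comparing volumes, each cube meets at most $C$ others, so the cubes split into at most $C$ families of disjoint cubes. In each family, discard the at most three cubes of measure greater than $1/4$. Divide the rest into at most four groups, each of total measure at most $1/2$. One of the resulting groups satisfies
$$\sum_j\|\varphi_j\|_2^2\ge c\int\rho_n^4\,d\mu-C/n.$$

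Use this group in (9), with $\omega_j\in\{0,1\}$. Since its supports have total measure at most $1/2$, the Cauchy–Schwarz inequality gives
$$\|f_\omega-f_{\omega'}\|_2^2\ge\frac12\sum_j(\omega_j-\omega_j')^2\|\varphi_j\|_2^2.$$
Given an estimator $\widetilde f$, let $f_{\widetilde\omega}$ be a nearest member of the family. Then
$$\|\widetilde f-f_\omega\|_2^2\ge\frac18\sum_j\|\varphi_j\|_2^2\,\mathbb 1\{\widetilde\omega_j\ne\omega_j\}.$$
If $\omega$ and $\omega'$ differ only at $j$, the Kullback divergence between the laws of the samples is at most $2n\|\varphi_j\|_2^2\le1/2$. By Pinsker's inequality, each $\omega_j$ is misidentified with probability at least $1/4$ on average over $\omega$. ■

**Theorem 2.** *Put $d_*=\min(d,2)$.*

*(i) On every product of bounded time scales,*
$$R(\widehat f_n)\le C(\log n)^{d_*}(\mathcal R_n+1/n).$$

*(ii) For every large $n$, there is such a product, depending on $n$, with $\mathcal R_n\le C/n$ and $\mathcal R_n^+\ge c(\log n)^{d_*}/n$.*

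**Proof.** (i) By Proposition 2 and Lemmas 3 and 4, it suffices to show that
$$\overline H_n\le C(\log n)^{d_*}\int\rho_n^4\,d\mu.\tag{10}$$
We charge the error at a point near several edges to the atoms across at most two of them.

Fix $x$ and put $h=\overline h_n(x)/2$. Write $s_k=s_k(x_k,h)$, $\overline m_k=\overline m_k(x_k,h)$ and $v_k=\max(s_k,\overline m_k/2)$. Then $nh^4\prod_k\overline m_k<1$.

*Step 1: small intervals.* We claim that
$$\mu_k(I(x_k,\rho))\le2\overline m_k\qquad\text{for }\rho<v_k.\tag{11}$$
This is clear if $\rho\le\lambda s_k$. Otherwise $\lambda s_k<\rho<\overline m_k/2$, and (2) gives $\mu_k([x_k,x_k+\lambda s_k])>\rho$. By the definition of $\mu_k$, there is then no point of $\mathbb T_k$ in $(x_k+\lambda s_k,\,x_k+\rho]$. Hence $\mu_k(I(x_k,\rho))\le\rho+\overline m_k$, which proves (11).

*Step 2: narrow coordinates.* Call $k$ narrow if $v_k<h/4$. For such $k$, Lemma 1 with $v=s_k\ge h^2$ gives an edge $e_k$, of weight $G_k$, with
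$$|x_k-b_{e_k}|\le s_k,\qquad G_k\ge\frac{h^2}{2v_k}>2h,\qquad\frac{\overline m_k}{G_k}\le\frac{4v_k^2}{h^2}<1.\tag{12}$$
Put $\varepsilon=n^{-1/2}/4\le h^2$. For an edge $e$ of $\mathbb T_k$, define
$$\Omega_e(t)=\mu_k\big(I(b_e,\,2\max\{|t-b_e|,\varepsilon\})\big).$$
The first inequality in (12) gives $\overline m_k\ge\Omega_{e_k}(x_k)$. Each of the sets $\{|t-b_e|\le\varepsilon\}$ and $\{2^{i-1}\varepsilon<|t-b_e|\le2^i\varepsilon\}$, $i\ge1$, contributes at most $1$ to the integral of $1/\Omega_e$. Therefore
$$\int\frac{d\mu_k}{\Omega_e}\le C\log n.\tag{13}$$

*Step 3: two edges suffice.* Let $J$ consist of the two narrow coordinates with the smallest $v_k$, or of all narrow coordinates if there are fewer than two. Define
$$\widetilde h^4=h^4\prod_{k\in J}\frac{\overline m_k}{G_k}\le h^4.$$
If $J=\{i,j\}$, then (12) gives $\widetilde h^4\le16v_i^2v_j^2$, so $\widetilde h\le2\max(v_i,v_j)$. In every case, $\rho=2^{-d-3}\widetilde h$ therefore satisfies $\rho<v_k$ for $k\notin J$ and $\rho<G_k$ for $k\in J$.

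Let $t$ be any point with $t_k\in S_{e_k}$ for $k\in J$ and $t_k=x_k$ otherwise. By (3) and (11),
$$n\rho^4\mu(I(t,\rho))\le2^dn\rho^4\prod_{k\in J}G_k\prod_{k\notin J}\overline m_k\le nh^4\prod_k\overline m_k<1.$$
Thus $\rho_n(t)\ge c\widetilde h$. Integrating the fourth power of this inequality over $t_J\in\prod_{k\in J}S_{e_k}$ yields
$$\overline h_n(x)^4\le\frac{C}{\prod_{k\in J}\Omega_{e_k}(x_k)}\int_{\prod_{k\in J}S_{e_k}}\rho_n(t_J,x_{J^c})^4\,d\mu_J(t_J).$$

*Step 4: summation.* Bound the right-hand side by its sum over all $J$ with $|J|\le d_*$ and all choices of edges. Integrating in $x$, and using (13) and $\sum_e\mathbb 1_{S_e}\le3$, gives (10).

(ii) Put $\ell=n^{-1/5}$. Use the time scale $[0,\ell]\cup\{1\}$ in the first $d_*$ coordinates and $\{0,1\}$ in the others. Then $\mu$ has an atom of mass at least $1-2\ell$.

The affine approximation (6) at this atom has squared $L^2(\mu)$ error at most $8\ell^5=8/n$. The orthogonal series estimator on the affine functions, a space of dimension at most three, has integrated variance at most $C/n$. Hence $\mathcal R_n\le C/n$.

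Now let $n^{-1/4}\le x_k<\ell/2$ for $k\le d_*$, and put $h^4=(8n\prod_{k\le d_*}x_k)^{-1}$. Then $h^2\le x_k$, so $m_k(x_k,h)\le2x_k$ for these $k$. It follows that $h_n(x)\ge h$, and
$$H_n\ge(8n)^{-1}\{\log(n^{1/20}/2)\}^{d_*}.$$
Theorem 1 completes the proof. ■

## 4. Illustration on time scales of regular dimension

In this section $\mathbb T$ is fixed, $n$ is large, and constants may depend on $\mathbb T$.

**Definition 1.** A time scale has *regular dimension* $D$ in the following cases:

- $D=0$ if it is finite;
- $0<D<1$ if it is Lebesgue-null and its gap lengths, in decreasing order, satisfy $l_j\asymp j^{-1/D}$;
- $D=1$ if it has positive Lebesgue measure.

The number $D$ is then its Minkowski dimension; see Lapidus and Pomerance (1993). For example, $\{0\}\cup\{j^{-a}:j\ge1\}$ has $D=1/(1+a)$, and the middle-third Cantor set has $D=\log2/\log3$.

### 4.1. The minimax rate

**Theorem 3.** *Suppose that the factors have regular dimensions $D_1,\dots,D_d$, not all zero. Let $\gamma\in(0,1)$ be the unique solution of*
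$$\sum_{k=1}^d(D_k-\gamma)_+=4\gamma,$$
*and let $\tau$ be the number of $k$ with $D_k=\gamma$. Then*
$$\mathcal R_n\asymp R(\widehat f_n)\asymp n^{\gamma-1}(\log n)^\tau.$$

**Proof.** Let $P=\{k:D_k>\gamma\}$ and $p=|P|\ge1$, so that $\sum_{k\in P}D_k=(4+p)\gamma$. For $k\notin P$, the measure $\mu_k$ is purely atomic. Write $W=\prod_{k\notin P}\mu_k\{x_k\}$. For any fixed $\alpha>0$, Definition 1 gives
$$\sum W^\gamma\asymp(\log n)^\tau,\tag{14}$$
where the sum is over the points $(x_k)_{k\notin P}$ with all $\mu_k\{x_k\}\ge n^{-\alpha}$.

*Upper bound.* For $k\in P$ and $h\le1$, we claim that
$$\mu_k\{m_k(\cdot,h)\le v\}\le Cv\max(v,h)^{-D_k}.$$
Points of this set have $\mu_k\{x\}\le v$, and such points have total measure at most $Cv^{1-D_k}$. This settles $v\ge h/2$. If $v<h/2$, Lemma 1 also places them within $v$ of one of the at most $Ch^{-D_k}$ edges of weight at least $h$. Each edge contributes measure at most $3v$, which proves the claim. Integrating in $v$ gives
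$$\int m_k(x,h)^{\gamma'-1}d\mu_k(x)\le Ch^{\gamma'-D_k},\qquad0<\gamma'<D_k.$$

For real $N\ge1$, let $h_N^P$ be the dispersion (5) on $\prod_{k\in P}\mathbb T_k$, with $N$ in place of $n$. Markov's inequality gives
$$h^4\mu_P\{h^P_N>h\}\le h^4(Nh^4)^{\gamma'-1}\prod_{k\in P}Ch^{\gamma'-D_k}\le CN^{\gamma-1}(Nh^{4+p})^{\gamma'-\gamma}.$$
Take $\gamma'$ slightly above $\gamma$ when $Nh^{4+p}\le1$, and slightly below $\gamma$ otherwise. Integration against $dh/h$ yields
$$\int(h_N^P)^4\,d\mu_P\le CN^{\gamma-1}.\tag{15}$$

Since $m_k\ge\mu_k\{x_k\}$, we have $h_n(x)\le h^P_{nW}(x_P)$ if $nW\ge1$, and always $h_n\le1$. So the slice through a point $(x_k)_{k\notin P}$ contributes at most $CW\min\{1,(nW)^{\gamma-1}\}$ to $H_n$. The slices with some $\mu_k\{x_k\}<1/n$ have total mass at most $Cn^{\gamma-1}$. Summing over the others with (14) gives $H_n\le Cn^{\gamma-1}(\log n)^\tau$.

*Lower bound.* For $k\in P$, small $\rho$ and a large constant $C_1$, we have
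$$\mu_k\{x:\mu_k(I(x,\rho))\le C_1\rho\}\ge c\rho^{1-D_k}.\tag{16}$$
If $D_k<1$, use (3) and the at least $c\rho^{-D_k}$ atoms with masses in $(\rho,C_1\rho/2]$. If $D_k=1$, apply Markov's inequality to $\int_{\mathbb R}\mu_k(I(x,\rho))\,dx=2\rho$, and use the positive Lebesgue measure of $\mathbb T_k$.

Take $\alpha=1/(2d+5)$, a slice counted in (14), and $\rho=c_1(nW)^{-1/(4+p)}$ with $c_1$ small. Then $\rho<n^{-\alpha}$. By (3) and (16), the inequality $n\rho^4\mu(I(x,\rho))<1$ holds on a subset of the slice of measure at least $cW\rho^{p-(4+p)\gamma}$. So this slice contributes at least $cW(nW)^{\gamma-1}$ to $\int\rho_n^4d\mu$. Now apply (14) and Lemma 4. ■

In particular, a coordinate with $D_k<\gamma$ has no effect on the rate, even when its support is infinite.

### 4.2. Kernels that separate the coordinates

Call a non-random kernel *separable* if
$$L(x,t)=\prod_kL_k(x_k,t_k),\qquad\int L_k(x_k,t)\,d\mu_k(t)=1.$$
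The factors may take negative values. This includes the usual product associated kernels, with arbitrary deterministic local bandwidths $h_k(x_k)$. Our kernel is in general not separable, because $h_n$ depends on the whole target.

**Theorem 4.** *Under the assumptions of Theorem 3, the infimum of the risk over separable kernels is of exact order*
$$n^{-1/(1+\Sigma)},\qquad\Sigma=\sum_{k=1}^d\frac{D_k}{5-D_k}.$$
*This exceeds $\mathcal R_n$ by a power of $n$ if and only if at least two $D_k$ are positive and at least one lies in $(0,1)$.*

**Proof.** Let $R$ be the risk of a separable kernel, which we may assume small. Put $V_k=\iint L_k^2\,d\mu_k\,d\mu_k\ge1$. The variance under $f=1$ gives $\prod_kV_k\le1+nR$.

Fix $k$ with $D_k>0$, and regard $L_k$ as an operator on $L^2(\mu_k)$. For small $\rho$, Definition 1 provides $N\ge c\rho^{-D_k}$ points of $\mathbb T_k\cap[0,1-\rho]$ at mutual distances greater than $\rho$. By (2), univariate bumps $\varphi_j$ of size $\rho$ at these points satisfy $\|\varphi_j\|_2^2\ge c\rho^5$.

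Use the densities (9) as functions of $t_k$ alone, with $\omega_j=\pm1$. Their bias is $(L_k-\mathrm{Id})\sum_j\omega_j\varphi_j$. Averaging over the signs shows that the orthonormal functions $u_j=\varphi_j/\|\varphi_j\|_2$ satisfy
$$\sum_j\|(L_k-\mathrm{Id})u_j\|_2^2\le CR\rho^{-5}.$$
Choose $\rho^{5-D_k}=C_2R$ with $C_2$ so large that the right-hand side is at most $N/4$. Since $V_k$ is the squared Hilbert–Schmidt norm of $L_k$,
$$V_k\ge\sum_j\|L_ku_j\|_2^2\ge N/2-N/4\ge cR^{-D_k/(5-D_k)}.$$
Hence $1+nR\ge cR^{-\Sigma}$, which is the lower bound.

For the upper bound, use the Dirac kernel when $D_k=0$. Otherwise use our univariate kernel, with dispersion (5) computed for the sample size $N_k=\delta^{-5/(5-D_k)}$. By (4), (5) and (15) in dimension one, each factor contributes at most $C\delta$ to the integrated squared bias, and $V_k\le C\delta^{-D_k/(5-D_k)}$. The risk is at most $C(\delta+\delta^{-\Sigma}/n)$. Take $\delta=n^{-1/(1+\Sigma)}$.

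Finally,
$$\frac\gamma{1-\gamma}=\sum_{k\in P}\frac{D_k}{4+\sum_{j\in P}(1-D_j)}\le\sum_{k\in P}\frac{D_k}{5-D_k}\le\Sigma.$$
Equality holds throughout exactly when $D_k=0$ outside $P$ and either $p=1$ or $D_k=1$ on $P$. This proves the last assertion. ■

**Table 1.** Some rates given by Theorems 3 and 4.

| Dimensions | Minimax rate, attained by $\widehat f_n$ | Best separable rate |
|---|---|---|
| $j\ge1$ ones, the rest zeros | $n^{-4/(4+j)}$ | $n^{-4/(4+j)}$ |
| $d=1$, $D>0$ | $n^{-1+D/5}$ | $n^{-1+D/5}$ |
| $(1,1/2)$ | $n^{-3/4}$ | $n^{-36/49}$ |
| $(1,1/5)$ | $n^{-4/5}\log n$ | $n^{-24/31}$ |
| $(1/2,1/2)$ | $n^{-5/6}$ | $n^{-9/11}$ |

## 5. Concluding remarks

The mode-dispersion idea extends to every product of bounded time scales, with a single rule for intervals, atoms and their accumulation points. For the risk studied here, up to constants and a term of order $1/n$, nothing is gained by correlating the kernel. What matters is that the dispersion respond to all coordinates of the target. The cost of nonnegativity is at most two logarithms in any dimension, because the atoms across two gaps carry enough mass to pay for the remaining edges.

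The estimator need not have total mass one. Projecting it in $L^2(\mu)$ onto the closed convex set of densities restores this property and cannot increase its error.

We have not treated unbounded or unknown time scales, other smoothness classes, or sharp constants. Our lower bounds for nonnegative and separable kernels concern non-random kernels. Whether a data-driven dispersion can remove the logarithms in Theorem 2 remains open.
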